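# Exact capacity of the covariance perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance perceptron classifies covariance matrices by a map that is bilinear in its weights. A replica-symmetric calculation of Dahmen, Gilson and Helias predicts that, with $m$ inputs and $n$ outputs, it stores $4/(n-1)$ times as many random patterns as the classical perceptron. Here we determine the capacity rigorously, for fixed $n$, weak cross-covariances and $m\to\infty$. The threshold is sharp, and the number of labels stored per synapse is given by one scalar variational formula that does not depend on $n$. The predicted factor $4$ must be replaced by a function of the margin that lies strictly between $2$ and $4$. For a single readout and vanishing margin, the capacity is between $4.74m$ and $6.77m$, instead of $8m$. The result holds for arbitrary weights if $n=2$ and the margin is positive, and for every $n$ if the rescaled margin is at least $2$. In the remaining cases it holds for weights that do not concentrate on single inputs.

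## 1 Introduction

A perceptron with $m$ weights can reproduce about $2m$ random binary labels [1]. Gardner used the replica method to compute how this number decreases when a margin is imposed [2], and her formula was later proved [3]. The proof relies on the convexity of the training problem.

The covariance perceptron [4] reads its information from the joint fluctuations of time series. A linear network with weight matrix $W$ turns an input covariance $P$ into $WPW^{\mathrm T}$, and the sign of each off-diagonal entry serves as a label. Dahmen, Gilson and Helias [5] carried Gardner's calculation over to this model. Assuming replica symmetry, they obtained the pattern capacity $4m\,\alpha_G(\bar\kappa)/(n-1)$, where $\alpha_G$ is Gardner's capacity per weight and $\bar\kappa$ is the rescaled margin. Their numerical optimizers fell short of this value at small margins. They left open whether the cause is the optimizer or a breaking of replica symmetry.

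Such a breaking is familiar from the classical perceptron with negative margin [6]. A Parisi formula for the free energy of the spherical perceptron was proved recently [7], as was a sharp threshold at margin $-1$ [8]; see [9] for related work. Those results concern one weight vector on which the patterns act linearly. Random nonlinear equations on the sphere are studied in [10, 11]. The covariance perceptron has several coupled weight vectors, bilinear inequalities and sparse non-Gaussian patterns, and we know of no earlier rigorous determination of its capacity.

In this study we prove that the pattern capacity is

$$\mathcal P\simeq\frac{2m}{n-1}\,\alpha_*(\bar\kappa),\qquad\text{with}\qquad \alpha_G(\bar\kappa)<\alpha_*(\bar\kappa)<2\alpha_G(\bar\kappa).$$

The function $\alpha_*$ is defined in Eq. (6). Theorem 1 (Section 3.8) gives the precise statement and Theorem 2 (Section 4) the bounds. The scaling with $m$ and $n$ found in [5] is therefore exact, while the prefactor is too large at every margin.

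Our upper bound on the free energy follows Mourrat's contact-point argument [12], in the form adapted to perceptrons in [7]. The lower bound is a cavity argument in the sense of [13], in which we treat the removal of an input as the addition of a constraint. Both rest on Panchenko's ultrametricity and synchronization theorems [14, 15].

## 2 Model

Throughout, $B$ is a standard Brownian motion and $\Phi$ is the distribution function of $B_1$. We write $1$ for identity matrices and $\preceq$ for the order of positive semidefinite matrices.

**Scenario 1: Classical perceptron.** At rescaled margin $\bar\kappa\ge0$, the classical perceptron stores $m\,\alpha_G(\bar\kappa)$ patterns, where

$$1/\alpha_G(\bar\kappa)=\mathbb E(\bar\kappa-B_1)_+^2=\Phi(\bar\kappa)+\bar\kappa\,\mathbb E(\bar\kappa-B_1)_+ .\tag{1}$$

**Scenario 2: Covariance perceptron.** We use the ensemble of [5]. The patterns are $P^r=1+\chi^r$, $1\le r\le p$. Each $\chi^r$ is a symmetric $m\times m$ matrix with zero diagonal. Its entries above the diagonal equal $\pm c$ with probability $f/2$ each, and $0$ otherwise. Each of the $N=n(n-1)/2$ output pairs $e=(i,j)$, $i<j$, carries a uniform label $\zeta^r_e=\pm1$. All these variables are independent. A *solution* is a matrix $W\in\mathbb R^{n\times m}$ with rows of unit length such that

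$$\zeta^r_e\,(WP^rW^{\mathrm T})_e>\kappa\qquad\text{for all }r,e.\tag{2}$$

Put $\sigma=c\sqrt f$ and $\bar\kappa=\kappa/\sigma$. We fix $n\ge2$, $f\in(0,1]$ and $\bar\kappa\ge0$, allow $c>0$ to depend on $m$, and let $m\to\infty$ with

$$p/m\to\tau\in(0,\infty),\qquad \alpha:=\tau N/n .\tag{3}$$

Thus $\alpha$ is the number of labels per synapse. We call the cross-covariances *weak* if

$$C_n(2\bar\kappa+3)\,\sigma\le1,\qquad C_2=1,\quad C_n=9N^2\ \ (n\ge3).\tag{4}$$

If the patterns are to be genuine covariance matrices, the semicircle law forces $\sigma=O(m^{-1/2})$, and (4) holds automatically for large $m$.

We call $W$ *$\delta$-delocalized* if all its columns have length at most $\delta$. Localized weights need separate attention because their outputs are not Gaussian. For example, the two rows $(1,\pm1,0,\dots,0)/\sqrt2$ give output covariance $0$ for every pattern.

## 3 Theory of the pattern capacity

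We first define the quantity that the derivation leads to. A *trial measure* on $[0,1]$ is $\nu=\mu(t)\,dt+a\,\delta_1$, with $a>0$ and $\mu\ge0$ a nondecreasing step function. A *multiplier* is a bounded random variable $Y\ge0$ that is a function of $(B_s)_{s\le1}$. With $Y_t=\mathbb E[Y\mid B_s,\ s\le t^2]$, set

$$\mathcal S=\int_0^1\frac{dt}{\nu([t,1])},\qquad \mathcal C=\int 2t\,\mathbb E[Y_t^2]\,\nu(dt),\qquad \mathcal A_{\bar\kappa}=\mathbb E[Y(\bar\kappa-B_1)].\tag{5}$$

For every real $\bar\kappa$ define

$$\boxed{\ \alpha_*(\bar\kappa)=\inf_{\nu,\,Y:\ \mathcal A_{\bar\kappa}>0}\ \frac{\mathcal S\,\mathcal C}{\mathcal A_{\bar\kappa}^2}\ }\tag{6}$$

The choice $\mu=0$ gives the replica-symmetric value $2\alpha_G$. Trial measures of this kind also describe ground states of spherical spin glasses [16]. Theorem 2 concerns only the formula (6) and does not depend on Theorem 1, so we may use it below.

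Section 3.1 reduces the problem to Gaussian patterns. Sections 3.2–3.5 compute the Gaussian free energy, and Sections 3.6–3.8 deduce the capacity. Constants $C$ do not depend on $m$.

### 3.1 Patterns and energy

Let $\xi^r=\chi^r/\sigma$, $\Gamma=WW^{\mathrm T}$ and $b_e=\Gamma_e/\sigma$. A solution has zero *energy*

$$L(W,b)=\sum_{r\le p}L_r,\qquad L_r=\sum_e\Big(\bar\kappa-\zeta_e^r\big[b_e+(W\xi^rW^{\mathrm T})_e\big]\Big)_+ .\tag{7}$$

We treat the bias $b\in\mathbb R^N$ as a separate variable.

Let $\Xi$ be the supremum of $(\sum_r(x^{\mathrm T}\xi^ry)^2)^{1/2}$ over unit vectors $x,y$. A sub-Gaussian tail bound and nets of three unit spheres give $\mathbb E\,\Xi^2\le Cm$ and $\mathbb P(\Xi>C\sqrt m)\to0$. Hence, for rows of length at most one, $L$ has a Lipschitz constant of mean $O(m)$. The same holds if some entries are replaced by Gaussians.

For a set $J$ of inputs, let $\tilde L$ be the energy obtained by replacing all entries of the $\xi^r$ outside $J\times J$ by centered Gaussians. These are independent up to symmetry, with variance $1$ off the diagonal and $2$ on it.

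**Lemma 1.** *Let $T$ be a deterministic nonempty set of pairs $(W,b)$ such that $W$ has unit rows, its columns outside $J$ have length at most $\delta$, and $|b|\le b_0$. Then*
$$\big|\mathbb E\inf_TL-\mathbb E\inf_T\tilde L\big|\le\omega(\delta)\,m,\qquad\text{where }\omega(\delta)\to0\text{ as }\delta\to0 .$$
*Moreover, $\mathbb P(|\inf_TL-\mathbb E\inf_TL|>\epsilon m)=O(m^{-j})$ for all $\epsilon,j>0$. Both bounds are uniform in $J$ and $T$.*

The proof is in Section 6.1.

### 3.2 Overlap paths

Let $\mathcal O_m=\{W:WW^{\mathrm T}=1\}$, with its invariant probability measure $dW$. For independent standard Gaussian matrices $G$ of size $m\times m$ and $G'$ of size $m\times n$, put $g(W)=(WGW^{\mathrm T},WG')$. The covariance of $g(W)$ and $g(W')$ depends only on the overlap $R=WW'^{\mathrm T}$. It equals
$$\Omega(R)=(R\otimes R)\oplus(R\otimes1).$$
A *potential* $U$ is a Lipschitz function on $\mathbb R^{2n^2}$, drawn at random from a finite list.

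A *path* $\pi$ is a nondecreasing map from $[0,1)$ to symmetric $n\times n$ matrices with $0\preceq\pi\preceq1$. It is a *step path* if, for some $d\ge1$, it takes a constant value $\pi_l$ on each block $[u_l,u_{l+1})$, where $u_l=l/(d+1)$ and $0\le l\le d$. It is *interior* if in addition $\pi_d\prec1$. We write $(h,\pi)=\int_0^1\operatorname{tr}(h\pi)\,du$.

For a step path let $\Omega_l=\Omega(\pi_l)$, $\Omega_{-1}=0$ and $\Omega_{d+1}=1$. With $z_l\sim\mathcal N(0,\Omega_l-\Omega_{l-1})$, define

$$U_{d+1}=U,\qquad U_{l-1}(y)=\frac1{u_l}\ln\mathbb E\,e^{u_lU_l(y+z_l)},\qquad V_U(\pi)=\mathbb E_U\,U_{-1}(0).\tag{8}$$

The step $l=0$ is a plain expectation. For an interior path let $\Lambda_d=1-\pi_d$ and $\Lambda_{l-1}=\Lambda_l+u_l(\pi_l-\pi_{l-1})$. The matrix form of the Crisanti–Sommers entropy [17] is

$$S(\pi)=\frac12\Big[\ln\det\Lambda_d+\sum_{l=1}^d\frac1{u_l}\ln\frac{\det\Lambda_{l-1}}{\det\Lambda_l}+\operatorname{tr}(\pi_0\Lambda_0^{-1})\Big].\tag{9}$$

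If $z\sim\mathcal N(0,\Delta)$ and either $D\prec0$ or $D\succ u\Delta$, then

$$\frac1u\ln\mathbb E\,e^{\frac u2(y+z)^{\mathrm T}D^{-1}(y+z)}=\frac12y^{\mathrm T}(D-u\Delta)^{-1}y+\frac1{2u}\ln\frac{\det D}{\det(D-u\Delta)} .\tag{10}$$

Let $\varphi_\eta(y)=\eta^{-n/2}e^{-|y|^2/2\eta}$, regarded as a function of the first column of $WG'$. Applying (10) at every level of (8) gives

$$-V_{\ln\varphi_\eta}(\pi)=S\big(\pi/(1+\eta)\big)+\tfrac n2\ln(1+\eta).\tag{11}$$

So the entropy is the cost of making all weight vectors orthogonal to one random direction.

**Lemma 2.** *(a) $V_U$ extends to an $L^1$-Lipschitz function of all paths. If $\eta\ge0$ and $\int_s^1(\pi'-\pi)\succeq-\eta1$ for all $s$, then $V_U(\pi')\le V_U(\pi)+C\eta$.*

*(b) $V_{\ln\varphi_\eta}$ extends continuously to all paths. If $\pi\preceq\pi'$ are interior, then $S(\pi)\le S(\pi')$.*

The proof is in Section 6.2.

### 3.3 Auxiliary fields

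Let $(\varpi_\gamma)_{\gamma\in\mathbb N^d}$ be the weights of a Ruelle cascade with parameters $u_1,\dots,u_d$, and let $\gamma\wedge\gamma'$ be the depth of the last common ancestor of two leaves. Suppose $X_\gamma$ is a function of independent marks on the vertices from the root to $\gamma$, identically distributed at each depth. We use three standard facts ([14, Chapter 2], [7, Section 2]):

- $\mathbb E\ln\sum_\gamma\varpi_\gamma e^{X_\gamma}$ is computed by the recursion in (8), applied to the marks.
- Given the root mark, the variance of this logarithm is bounded in terms of $d$ alone.
- If two leaves are sampled with weights proportional to $\varpi_\gamma e^{X_\gamma}$, the averaged law of $\gamma^1\wedge\gamma^2$ is uniform on $\{0,\dots,d\}$.

A *field* is a sequence $0\preceq h_0\preceq\dots\preceq h_d$, identified with a step function $h$. Let $z_\gamma$ be an $n\times m$ matrix with independent Gaussian columns of covariance $h_{\gamma\wedge\gamma'}$.

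Define the extended overlap $\hat R=WW'^{\mathrm T}\oplus(\gamma\wedge\gamma'/d)$. Let $\theta_1,\theta_2,\dots$ list the finite products of the kernels $y^{\mathrm T}\hat R^{\circ j}y$, where $y\in\mathbb Q^{n+1}$ and $\circ j$ is an entrywise power, $j\geq1$. Scale each $\theta_i$ so that it is bounded by $1$ and $1$-Lipschitz. Let $H_i(W,\gamma)$ be independent centered Gaussian processes with covariances $\theta_i$. Each $\theta_i$ is a sum of positive kernels in $W$ times powers of $\gamma\wedge\gamma'$, so $H_i$ can be built from marks on the tree.

Take $s=m^{3/8}$, $x\in[1,3]^{\mathbb N}$, a Poisson number $p$ of mean $\tau m$, and independent copies $(U_r,g_r)$ of $(U,g)$. Define

$$H=\sum_{r\le p}U_r(g_r(W))+\sqrt m\operatorname{tr}(z_\gamma W^{\mathrm T})-\frac m2\operatorname{tr}h_d+s\sum_i2^{-i}x_iH_i,\tag{12}$$

$$F_m(\tau,h,x)=\mathbb E\ln\sum_\gamma\varpi_\gamma\int_{\mathcal O_m}e^H\,dW-6s^2\sum_i2^{-i}(x_i-2)^2 .\tag{13}$$

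The terms containing $s$ change $F_m$ by $O(m^{3/4})$. Without them, $F_m$ is unchanged when the grid carrying $h$ is refined.

Let $\langle\cdot\rangle$ denote the Gibbs average. Differentiating the Poisson law and using Gaussian integration by parts, we obtain

$$\partial_\tau F_m=m\,\mathbb E\ln\langle e^{U(g(W))}\rangle,\qquad \partial_hF_m[h']=-\frac m2\,\mathbb E\langle\operatorname{tr}(h'_{\gamma^1\wedge\gamma^2}R_{12})\rangle,\tag{14}$$

where $(U,g)$ is a fresh copy and $R_{12}$ is the overlap of two replicas. In particular, $F_m/m$ is Lipschitz in $(\tau,h)$, uniformly in $m$ and $x$.

**Lemma 3.** *Let $(\tau_m,h^m)$ be bounded, and let $x^m$ maximize $F_m(\tau_m,h^m,\cdot)$ to within $O(\sqrt m)$, along some sequence of $m$. Then there are a subsequence and a path $\pi$ such that, for every field $h'$ and every $j\ge0$,*

$$\mathbb E\langle\operatorname{tr}(h'_{\gamma^1\wedge\gamma^2}R_{12})\rangle\to(h',\pi),\tag{15}$$

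$$\mathbb E\ln\Big\langle\exp\Big(\sum_{r\le j}U'_r(g'_r(W))+\operatorname{tr}(z'_\gamma W^{\mathrm T})-\tfrac12\operatorname{tr}h'_d\Big)\Big\rangle\to jV_U(\pi)-\tfrac12(h',\pi).\tag{16}$$

*Here the primed variables are fresh, and $z'$ belongs to $h'$. Eq. (16) also holds with $\ln\varphi_\eta$ in place of the fresh potentials.*

The proof is in Section 6.3.

### 3.4 The limit $m\to\infty$

**Proposition 4.** *For every $\tau\ge0$ and every field $h$, uniformly in $x$,*

$$\frac1mF_m(\tau,h,x)\to\mathcal F(h):=\inf_{\pi\ \mathrm{interior}}\Big\{S(\pi)+\tau V_U(\pi)-\tfrac12(h,\pi)\Big\}.\tag{17}$$

*Proof of the upper bound.* Fix an interior $\pi$ and a grid common to $\pi$ and $h$. A Gaussian computation, given in Section 6.4, shows that

$$\limsup_m\frac1mF_m(0,h,x)\le S(\pi)-\tfrac12(h,\pi)\tag{18}$$

for all fields on this grid. By the Lipschitz property, (18) is uniform on bounded sets of fields.

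For $\epsilon,\delta>0$, consider
$$\Delta_m(\tau',h',x)=\frac1mF_m(\tau',h',x)-S(\pi)-\tau'\big(V_U(\pi)+\epsilon\big)+\tfrac12(h',\pi)-\delta\,(h',h'),$$
with $\tau'\in[0,\tau]$. It attains its maximum at a point $(\tau_m,h^m,x^m)$, and $h^m$ is bounded in $m$. Compare this maximum with the value at $\tau'=0$, $h'=0$. By (18) and the Lipschitz bound in $\tau'$, we get $\delta\,(h^m,h^m)\le C+o(1)$, with $C$ independent of $\delta$.

Suppose that $\tau_m>0$ infinitely often, and let $\pi'$ be a path given by Lemma 3. Since $\partial_{\tau'}\Delta_m\ge0$ at the maximum, (14) and (16) give
$$V_U(\pi')\ge V_U(\pi)+\epsilon .$$
The derivative of $\Delta_m$ in each admissible direction $yy^{\mathrm T}\mathbf 1_{[u_l,1)}$ is at most $0$. By (14) and (15),
$$\int_{u}^1(\pi'-\pi)\succeq-C\sqrt\delta\;1$$
at all grid points $u$. The left side is concave in $u$ between grid points, so the inequality holds for all $u$. Lemma 2 now gives $V_U(\pi')\le V_U(\pi)+C\sqrt\delta$, a contradiction when $\delta$ is small.

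Hence $\tau_m=0$ for large $m$, and (18) gives $\limsup_m\max\Delta_m\le0$. Evaluate $\Delta_m$ at $(\tau,h)$, and let $\delta\to0$ and then $\epsilon\to0$.

*Proof of the lower bound.* Let
$$F'(x)=F_{m+1}\big(\tfrac m{m+1}\tau,\tfrac m{m+1}h,x\big).$$
This system has one more input, but the same expected number of patterns and the same field strength. Write $\langle\cdot\rangle'$ for its Gibbs average, and let $y$ be an independent standard Gaussian vector in $\mathbb R^{m+1}$. We claim that for fixed $\eta\in(0,1)$, uniformly in $x$,

$$F'(x)-F_m(\tau,h,x)\ge-\mathbb E\ln\langle\varphi_\eta(Wy)\rangle'-C\eta-o(1).\tag{19}$$

By rotation invariance we may take $y$ along the last coordinate. Write $W=((1-ww^{\mathrm T})^{1/2}O,\ w)$, where $O$ is uniform on $\mathcal O_m$ and independent of the last column $w$. Then $Wy=|y|w$.

At fixed $w$, the overlaps of the matrices $W$ differ from those of the matrices $O$ by at most $C|w|^2$, and the self-overlaps agree. By Gaussian interpolation, the expected log partition function at fixed $w$ differs from that of the $m$-input system by at most $Cm|w|^2+o(1)$. The $o(1)$ accounts for the change in $s^2$, which also changes the penalty in (13) by $o(1)$.

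Now apply Jensen's inequality to the law of $w$ tilted by $\varphi_\eta(|y|w)$. Since $\sqrt m\,w$ tends to a standard Gaussian vector, the normalization of the tilt tends to $(1+\eta)^{-n/2}$. Its logarithm is bounded in absolute value by $C_\eta(1+|y|^2/m)$. The tilted mean of $m|w|^2$ is at most $n$ and tends to $n\eta/(1+\eta)$. This proves (19).

Let $A_m=\max_xF_m(\tau,h,x)$, attained at $x^m$. It suffices to prove $\liminf(A_{m+1}-A_m)\ge\mathcal F(h)$. If $\max F'>A_m+\sqrt m$, the Lipschitz property gives $A_{m+1}-A_m\ge\sqrt m-C$.

Consider the other values of $m$. Jensen's inequality gives $\mathbb E\ln\langle\varphi_\eta\rangle'\le0$, so (19) implies $F'(x^m)\ge A_m-C$. Thus $x^m$ maximizes $F'$ to within $O(\sqrt m)$, and Lemma 3 applies along any subsequence.

Passing from $F'(x^m)$ to $F_{m+1}(\tau,h,x^m)$ adds a Poisson number of patterns with mean $\tau$, and one fresh field $h$. By (16) and (19), along a further subsequence,
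$$\liminf(A_{m+1}-A_m)\ge-V_{\ln\varphi_\eta}(\pi)+\tau V_U(\pi)-\tfrac12(h,\pi)-C\eta$$
for some path $\pi$. If $\pi$ is a step path, then $\pi/(1+\eta)$ is interior, and (11) and Lemma 2 bound the right side below by $\mathcal F(h)-C\eta$. By continuity the same bound holds for every path. Let $\eta\to0$. ∎

### 3.5 Symmetry between outputs

Take now the potential $U=-\beta\sum_{i<j}\big(\bar\kappa-\zeta_{ij}(X_{ij}+X_{ji})/\sqrt2\big)_+$, with $X=WGW^{\mathrm T}$. It describes the Gaussian covariance perceptron with orthonormal rows at inverse temperature $\beta$. We reduce its order parameter by combining symmetry with differentiability, an idea used for convex spin glasses in [18].

**Proposition 5.** *For this potential, the infimum defining $\mathcal F(0)$ may be restricted to scalar paths $\pi(u)=q(u)1$.*

*Proof.* Fix $d$ and $\epsilon>0$, and let $h^\epsilon_l=\epsilon u_{l+1}1$. Take a minimizing sequence $\pi^j$ for $\mathcal F(h^\epsilon)$ whose averages over the $d+1$ blocks converge, say to $\bar\pi$. By (17),
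$$\mathcal F(h)\le\mathcal F(h^\epsilon)-\tfrac12(h-h^\epsilon,\bar\pi)$$
for all fields on this grid.

The process $z_\gamma$ can be written as a linear function of the matrices $(h_l-h_{l-1})^{1/2}$, with $h_{-1}=0$. So $\mathcal F(h)+\frac12\operatorname{tr}h_d$ is convex in these matrices. They are smooth coordinates near $h^\epsilon$. Thus $\mathcal F$ is also touched from below at $h^\epsilon$ by a smooth function. It is therefore differentiable there, with gradient $-\bar\pi/2$.

Permuting the outputs or changing their signs preserves the law of the labels. Hence $\mathcal F$ is invariant under conjugation by signed permutation matrices. Each $\bar\pi_l$ commutes with all of them, so $\bar\pi_l=q_l1$.

Let $q=(q_{l-1}-\epsilon)_+$ on block $l$, with $q_{-1}=0$. Since $\pi^j$ is nondecreasing, for large $j$ we have $q1\preceq\pi^j$ and $\int\operatorname{tr}(\pi^j-q1)\le n(2\epsilon+1/d)$. Lemma 2 and $\mathcal F(h^\epsilon)\le\mathcal F(0)$ give
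$$S(q1)+\tau V_U(q1)\le\mathcal F(0)+C(\epsilon+1/d).$$
Let $\epsilon\to0$ and $d\to\infty$. ∎

### 3.6 The limit $\beta\to\infty$

Fix the following *data*: a finite set $J$ of inputs, the columns $W_J$, a correlation matrix $\Gamma\succeq R_0:=W_JW_J^{\mathrm T}$, and a bias $b$. The weight matrices with these data are
$$W=\big(W_J,\ (\Gamma-R_0)^{1/2}O\big),\qquad O\in\mathcal O_{m-|J|}.$$
As a process in $O$, each $-\beta\tilde L_r$ has the law of $U(g(O))$ for a potential $U$. The randomness of $U$ consists of the labels and the centered matrix $W_J\xi_{JJ}W_J^{\mathrm T}$.

A ball of radius $1/\beta$ in $\mathcal O_m$ has measure at least $(C\beta)^{-nm}$. By the Lipschitz bound of Section 3.1, the means of $\min_O\tilde L$ and $-\beta^{-1}\ln\int e^{-\beta\tilde L}dO$ differ by at most $Cm\beta^{-1}\ln\beta$ for $\beta\ge2$. Making $p$ Poisson costs $o(m)$. So

$$\mathcal E:=\lim_m\frac1m\mathbb E\min_O\tilde L=-\lim_{\beta\to\infty}\frac1\beta\inf_\pi\{S(\pi)+\tau V_U(\pi)\}.\tag{20}$$

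For an interior scalar path put $\mu(t)=\beta\,|\{u:q(u)\le t\}|$. Then (9) becomes

$$\frac{2S(q1)}{n\beta}=\int_0^1\Big(\frac1{\int_t^1\mu}-\frac1{\beta(1-t)}\Big)dt .\tag{21}$$

Define the $N\times N$ matrices $K(R)_{ij,kl}=R_{ik}R_{jl}+R_{il}R_{jk}$ and
$$\Sigma=K(\Gamma)-K(R_0),\qquad 0\preceq\Sigma\preceq K(\Gamma).$$
At overlap $OO'^{\mathrm T}=q1$, the Gaussian part of the $N$ outputs has covariance $K(R_0+q(\Gamma-R_0))-K(R_0)$. This has the form $qK_1+q^2K_2$, with $K_1,K_2\succeq0$ and $K_1+K_2=\Sigma$. It therefore dominates $q^2\Sigma$, with equality at $q=1$. By (29) below, replacing it by $q^2\Sigma$ can only increase $V_U$. Nothing changes if $J=\emptyset$.

Accordingly, let $X_t=\Sigma^{1/2}B_{t^2}$, with $B$ now $N$-dimensional. Let $\ell(y)=\max_{z\in\mathcal K}(-z\cdot y-\ell^*(z))$, where $\mathcal K$ is compact and convex and $\ell^*$ is continuous and convex. Denote by $-\mathcal D(\mu,\ell)$ the value of the recursion (8) with terminal function $-\ell$, the increments of $X$, and the values of $\mu$ as exponents. Then $-V_U(q1)/\beta\ge\mathbb E\,\mathcal D(\mu,\ell)$, where $\ell$ is the energy of one pattern as a function of the Gaussian part of its outputs.

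The stochastic control representation of this recursion [19] reads
$$\mathcal D(\mu,\ell)=\inf_v\mathbb E\Big[\ell\Big(X_1+\Sigma^{1/2}\!\int_0^12t\mu(t)v_t\,dt\Big)+\int_0^1t\mu(t)|v_t|^2dt\Big],$$
where $v$ is square integrable and adapted to $B_{t^2}$. Write $\mathbb E\,\ell$ as a maximum over $\mathcal K$-valued random vectors $Z$. These form a weakly compact convex set in $L^2$, so Sion's minimax theorem lets us minimize over $v$ first. With $Z_t=\mathbb E[Z\mid B_s,\ s\le t^2]$, the minimizer is $v_t=\Sigma^{1/2}Z_t$, and

$$\mathcal D(\mu,\ell)=\max_Z\Big\{\mathbb E[-Z\cdot X_1-\ell^*(Z)]-\int_0^1t\,\mathbb E[Z_t^{\mathrm T}\Sigma Z_t]\,\mu(t)\,dt\Big\}.\tag{22}$$

A related martingale form of the Parisi formula appears in [20].

**Lemma 6.** *(a) Let $\nu$ be a trial measure. Let $Z$ be a function of the labels and of $B$ with $\zeta_eZ^e\in[0,1]$, and define $Z_t$ at fixed labels. Then*

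$$\mathcal E\ge\tau\Big\{\mathbb E\sum_eZ^e(\zeta_e\bar\kappa-b_e-X_1^e)-\int t\,\mathbb E[Z_t^{\mathrm T}\Sigma Z_t]\,\nu(dt)\Big\}-\frac n2\mathcal S .\tag{23}$$

*(b) If $J=\emptyset$, $\Gamma=1$, $b=0$ and $\alpha\le\alpha_*(\bar\kappa)$, then $\mathcal E=0$.*

*Proof.* (a) By continuity we may assume that the density $\mu$ of $\nu$ has rational values. For a large integer $\beta$, let $\mu_\beta$ equal $\mu$ on $[0,1-a/\beta)$ and $\beta$ afterwards. It comes from an interior scalar path. As $\beta\to\infty$, the measures $\mu_\beta\,dt$ converge weakly to $\nu$, and (21) converges to $\mathcal S$.

Insert this path in (20) and $Z$ in (22). The term $W_J\xi_{JJ}W_J^{\mathrm T}$ drops out, because it is centered and independent of $Z$. Since $\mathbb E[Z_t^{\mathrm T}\Sigma Z_t]$ is continuous in $t$, the limit is (23).

(b) By Proposition 5 we need only scalar paths. Given one, put $\nu=\mu\,dt+a\delta_1$. Since $\int_t^1\mu\le\beta(1-t)$, adding $a$ to both denominators in (21) lowers the integrand. So (21) is at least $\mathcal S-\beta^{-1}\ln(1+\beta/a)$.

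Here $\Sigma=1$, so the $N$ outputs decouple, and (22) gives
$$-V_U(q1)/\beta\le N\sup_{0\le Y\le1}\big(\mathcal A_{\bar\kappa}-\tfrac12\mathcal C+a\big).$$
By (6), $\frac12\mathcal S+\frac\alpha2\mathcal C\ge\sqrt{\alpha\mathcal S\mathcal C}\ge\alpha\mathcal A_{\bar\kappa}$. Since $\tau N=n\alpha$, Eq. (20) yields $\mathcal E\le n\alpha a$. Let $a\to0$. ∎

### 3.7 Non-orthogonal and localized weight vectors

We now show that other data do not raise the threshold. The idea is that an overlap between two rows creates a bias, which works against half of the labels.

**Lemma 7.** *Let $\alpha>\alpha_*(\bar\kappa)$, and let the data satisfy $|b_e|\ge C_n(2\bar\kappa+3)|\Gamma_e|$ for all $e$. Suppose that $J=\emptyset$, or that $n=2$ and $\bar\kappa>0$, or that $\bar\kappa\ge2$. Then $\mathcal E\ge\mathcal E_0$, where $\mathcal E_0>0$ depends only on $n$, $\alpha$ and $\bar\kappa$.*

*Proof.* Write $\mathcal A=\mathcal A_{\bar\kappa}$ and $\bar Y=\mathbb EY$, so that $\mathcal A=\bar\kappa\bar Y+\mathcal A_0$. By Theorem 2 we can choose $(\nu,Y)$ with $\mathcal A>0$ and
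$$\mathcal S\mathcal C<\min\{\alpha,2\alpha_G(\bar\kappa)\}\,\mathcal A^2 .$$
Replacing $B$ by $-B$ in $Y$ if necessary, we have $\mathcal A_0\ge0$. Rescale $Y$ so that $Y\le\frac12$, and then $\nu$ so that $\mathcal C=\mathcal A$. Then $\epsilon_0:=\frac12(\mathcal A-\mathcal S/\alpha)>0$.

For every $\kappa'$, Eq. (6) gives $\mathcal A_{\kappa'}<(2\alpha_G(\bar\kappa)/\alpha_*(\kappa'))^{1/2}\mathcal A$. We have $\alpha_G(\bar\kappa)\le2$ and, by (28), $\alpha_*(-2)>36$. So $\mathcal A_{-2}<\mathcal A/3$. If $\bar\kappa\ge2$, then $\alpha_G(\bar\kappa)<1/4.9$ and $\alpha_*(0)>2.37$, so $\mathcal A_0<\frac37\mathcal A$. Equivalently,

$$\mathcal A<\tfrac32(\bar\kappa+2)\bar Y,\qquad\text{and}\qquad\tfrac43\mathcal A_0<\bar\kappa\bar Y\ \text{ if }\bar\kappa\ge2 .\tag{24}$$

Let $\rho=\max_e|\Gamma_e|$ be attained at $e_*$. Put $\vartheta_{e_*}=\rho\operatorname{sign}b_{e_*}$, and $\vartheta_e=0$ for all other pairs. Set
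$$v=(\operatorname{tr}\Sigma/N)^{1/2}\le\sqrt{1+\rho^2},\qquad \bar v=\operatorname{tr}(\Sigma^{1/2})/N .$$
Apply (23) with the measure $\nu/v$, taking a limit if $v=0$, and with
$$Z^e=(\zeta_e-\vartheta_e)\,Y(\zeta_eB^e).$$
The $Z^e$ are independent, and all but at most one are centered. So the first term in the braces of (23) equals $N(\bar\kappa\bar Y+\bar v\mathcal A_0)+\rho|b_{e_*}|\bar Y$, and the integral is at most $\frac12Nv(1+\rho^2)\mathcal C$. The entropy is $v\mathcal S$. Rearranging,

$$\frac{\mathcal E}{n\alpha}\ge v\epsilon_0+(1-v)\bar\kappa\bar Y-(v-\bar v)\mathcal A_0+\frac{\rho|b_{e_*}|\bar Y}N-\frac{v\rho^2\mathcal A}2 .\tag{25}$$

If $n=2$, then $\bar v=v$. For $n\ge3$, let $s_i\le k_i$ be the ordered eigenvalues of $\Sigma^{1/2}$ and $K(\Gamma)^{1/2}$. Then
$$(1-s_i)^2\le\tfrac43(k_i-s_i)^2+4(1-k_i)^2\le\tfrac43(k_i^2-s_i^2)+4(1-k_i^2)^2 .$$
The average of the left side is $1-2\bar v+v^2\ge2(v-\bar v)$. The average of $k_i^2-s_i^2$ is at most $\rho^2+2(1-v)_+$. The entries of $K(\Gamma)-1$ are bounded by $\rho^2$ on the diagonal and by $2\rho$ off it, so the average of $(1-k_i^2)^2$ is at most $(4N-3)\rho^2$. Hence
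$$v-\bar v\le\tfrac43(1-v)_++8N\rho^2 .$$

Insert this in (25), together with $1-v\ge(1-v)_+-\rho^2/2$ and $v\le\sqrt2$. By (24), the negative terms proportional to $\rho^2$ add up to at most $(2\bar\kappa+3)\bar Y\rho^2$ if $n=2$, and to at most $1+8N$ times this if $n\ge3$. The bias term is at least $(C_n/N)(2\bar\kappa+3)\bar Y\rho^2$, so it absorbs them. We are left with
$$\frac{\mathcal E}{n\alpha}\ge v\epsilon_0+(1-v)_+\epsilon_1,\qquad \epsilon_1=\begin{cases}\bar\kappa\bar Y,&n=2,\\ \bar\kappa\bar Y-\frac43\mathcal A_0,&n\ge3.\end{cases}$$
If $J=\emptyset$, then $v\ge1$. In the other two cases $\epsilon_1>0$, by (24). ∎

### 3.8 Limiting pattern load

**Theorem 1.** *Fix $n\ge2$, $f\in(0,1]$ and $\bar\kappa\ge0$, and let $p(n-1)/(2m)\to\alpha\in(0,\infty)$.*

*(a) If $\alpha<\alpha_*(\bar\kappa)$, then with probability tending to one the task (2) has a solution. It can be chosen to have orthonormal rows and to be $o(1)$-delocalized.*

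*(b) Let $\alpha>\alpha_*(\bar\kappa)$ and assume (4). If $n=2$ and $\bar\kappa>0$, or if $\bar\kappa\ge2$, then with probability tending to one the task has no solution.*

*(c) Let $\alpha>\alpha_*(\bar\kappa)$ and assume (4). For every $n$ and $\bar\kappa$, there is a $\delta>0$ such that with probability tending to one the task has no $\delta$-delocalized solution.*

*Proof of (b) and (c).* With probability tending to one, $\Xi\le C\sqrt m$ and every pair $e$ has at least $p/3$ labels of each sign. A label opposed to $b_e$ requires $|(W\xi^rW^{\mathrm T})_e|\ge|b_e|$. So every solution has $b_e^2\,p/3\le\Xi^2$, and therefore $|b|\le b_0$ for a constant $b_0$. By (4), its bias satisfies the hypothesis of Lemma 7.

Choose $\delta$ with $\omega(\delta)<\mathcal E_0/4$. Given a solution, let $J$ be the set of columns longer than $\delta$. Then $|J|\le n/\delta^2$, and $J=\emptyset$ in case (c). For each size of $J$, the data $(W_J,\Gamma,b)$ obeying both bounds on the bias form a compact set that does not depend on $m$. Divide it into finitely many cells of diameter at most $\epsilon$, and pick a representative in each.

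For a given $J$ and cell, let $T$ be the set of pairs $(W,b)$ with data in the cell and with columns outside $J$ of length at most $\delta$. Replacing the data by the representative, at fixed $O$, moves $(W,b)$ by at most $C\sqrt\epsilon$. Lemmas 1 and 7 give
$$\mathbb E\inf_TL\ge m\big(\mathcal E_0-\omega(\delta)-C\sqrt\epsilon-o(1)\big)\ge m\,\mathcal E_0/2$$
for small $\epsilon$ and large $m$. There are polynomially many sets $T$. By the concentration bound of Lemma 1, with probability tending to one none of them contains a point of zero energy.

*Proof of (a).* We first find an approximate solution. We then repair it with inputs held in reserve, in the spirit of [21]. Choose $\kappa_0>\bar\kappa$ and $\epsilon>0$ with $\alpha/(1-n\epsilon)<\alpha_*(\kappa_0)$, which is possible because $\alpha_*$ is continuous. Reserve $n$ disjoint blocks of $\lfloor\epsilon m\rfloor$ inputs. On the other inputs, consider the energy with margin $\kappa_0$, orthonormal rows and $b=0$.

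By Lemma 6(b), the Gaussian minimum has mean $o(m)$. By rotation invariance, the minimizer may be taken uniformly distributed, so it is $m^{-1/4}$-delocalized with probability tending to one. The energy of any fixed matrix has second moment $O(m^2)$. Hence the Gaussian minimum over $m^{-1/4}$-delocalized matrices also has mean $o(m)$. By Lemma 1, there is a deterministic finite set $T$ of such matrices with $\mathbb E\min_TL=o(m)$ for the original patterns.

Sample $W\in T$ with weight $e^{-\beta L}$, where $\beta=\ln|T|$. Then $\mathbb E\langle L\rangle\le\mathbb E\min_TL+1=o(m)$. Let $\langle\cdot\rangle_r$ be the Gibbs average without pattern $r$. Chebyshev's association inequality gives
$$\langle L_r^3\rangle=\frac{\langle L_r^3e^{-\beta L_r}\rangle_r}{\langle e^{-\beta L_r}\rangle_r}\le\langle L_r^3\rangle_r ,$$
and the right side has bounded mean. By Cauchy–Schwarz, $\mathbb E\langle\sum_rL_r^2\rangle=o(m)$. So there is a sequence $\eta=\eta_m\to0$ such that, with probability tending to one, the vector of shortfalls below $\kappa_0$ has length at most $\eta\sqrt m$.

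Choose $\epsilon'>0$ so that $\kappa_j=\kappa_0-2j\epsilon'$ exceeds $\bar\kappa$ for all $j\le n$. We modify the rows $w_1,\dots,w_n$ in turn. Before step $j$, the rows are orthonormal and vanish on blocks $j,\dots,n$. They are independent of the pattern entries that involve those blocks, and the shortfalls below $\kappa_{j-1}$ have length at most $\eta\sqrt m$.

For $i\ne j$ and $l$ in block $j$, put
$$x_{(r,i)}=\zeta^r_{ij}\,w_i^{\mathrm T}\xi^rw_j,\qquad A_{(r,i),l}=\zeta^r_{ij}\,(\xi^rw_i)_l ,$$
with $\zeta_{ij}=\zeta_{ji}$. Given the previous steps, the columns of $A$ are independent, isotropic and uniformly sub-Gaussian. For such matrices and any set $\mathcal T$ of unit vectors, the matrix deviation inequality [22, Theorem 9.1.1] states that
$$\mathbb E\sup_{y\in\mathcal T}\Big||A^{\mathrm T}y|-\sqrt{\lfloor\epsilon m\rfloor}\Big|\le C\,\mathbb E\sup_{y\in\mathcal T}|z\cdot y|,$$
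where $z$ is a standard Gaussian vector.

Take $\mathcal T=\{y:|y|=1,\ \|y\|_1\le\sqrt{\eta m}\}$. The right side is $o(\sqrt m)$, because $|z\cdot y|\le t\|y\|_1+(\sum_k(|z_k|-t)_+^2)^{1/2}$ for every $t>0$. So $|A^{\mathrm T}y|\ge\frac12\sqrt{\epsilon m}$ on $\mathcal T$, with probability tending to one.

For every unit vector $y\ge0$ it follows that
$$y\cdot(\kappa_{j-1}-\epsilon'-x)\le\eta\sqrt m-\epsilon'\|y\|_1\le\frac{2\eta}{\sqrt\epsilon}\,|A^{\mathrm T}y| ,$$
since the middle expression is negative outside $\mathcal T$ for large $m$. By separation of convex sets, there is a vector $v$ on block $j$ with $|v|\le2\eta/\sqrt\epsilon$ and $x+Av\ge\kappa_{j-1}-\epsilon'$ in every coordinate.

Replace $w_j$ by $(w_j+v)/\sqrt{1+|v|^2}$. The rows remain orthonormal and $o(1)$-delocalized. All constraints involving output $j$ now hold with margin $\kappa_j$, and the others are unchanged. After step $n$ we have a solution. ∎

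## 4 Results

We now draw the consequences of formula (6).

**Theorem 2.** *The function $\alpha_*$ is positive, finite and continuous. For every $\bar\kappa\ge0$,*
$$\alpha_G(\bar\kappa)<\alpha_*(\bar\kappa)<2\alpha_G(\bar\kappa),$$
*and $\alpha_*/\alpha_G\to2$ as $\bar\kappa\to\infty$. At zero margin,*
$$2.37<\alpha_*(0)\le\frac{\ln7}{\ln(16/9)}<3.383 .$$

The next three subsections contain the proof.

### Replica symmetry overestimates the capacity at every margin.

Take $\nu=z\,dt+\delta_1$ with $z>0$, which corresponds to one step of replica symmetry breaking. Then
$$\mathcal S=\frac{\ln(1+z)}z,\qquad \tfrac12\mathcal C=\mathbb EY^2+z\int_0^1t\,\mathbb EY_t^2\,dt .$$
Apply (22) in one dimension, with $\Sigma=1$, $\mu=z$ and $\ell(y)=\max_{0\le x\le k}\big(x(\bar\kappa-y)-x^2\big)$. As $k\to\infty$, this function increases to $(\bar\kappa-y)_+^2/4$. With $Q=(\bar\kappa-B_1)_+^2$ we obtain
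$$\sup_{Y:\,\mathcal A_{\bar\kappa}>0}\frac{\mathcal A_{\bar\kappa}^2}{2\mathcal C}=\sup_Y\big(\mathcal A_{\bar\kappa}-\tfrac12\mathcal C\big)=-\frac1z\ln\mathbb E\,e^{-zQ/4}.$$
The first equality follows by optimizing the scale of $Y$. Therefore

$$\alpha_*(\bar\kappa)\le\frac{\ln(1+z)}{-2\ln\mathbb E\,e^{-zQ/4}}=2\alpha_G(\bar\kappa)\Big[1-\frac z2\Big(1-\frac{\operatorname{Var}Q}{4\,\mathbb EQ}\Big)+O(z^2)\Big].\tag{26}$$

The Gaussian Poincaré inequality gives $\operatorname{Var}Q<4\,\mathbb EQ$, strictly because $Q$ is not affine in $B_1$. So a small $z$ proves $\alpha_*<2\alpha_G$. At $\bar\kappa=0$ and $z=6$ the expectation in (26) equals $3/4$, which gives $\alpha_*(0)\le\ln7/\ln(16/9)$.

### A synapse stores more labels than in the classical perceptron.

Fix $(\nu,Y)$ with $\mathcal A_{\bar\kappa}>0$. Put $\lambda(t)=\nu([t,1])$ and $\psi(t)=\int_{[t,1]}2s\,\nu(ds)$. Since $\mu$ is nondecreasing, $\psi(t)\ge(1+t)\lambda(t)$. By Jensen's inequality, $\psi(0)=2\int_0^1\lambda\ge2/\mathcal S$.

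Writing $Y=\mathbb EY+\int_0^1\upsilon_s\,dB_s$, we have
$$\mathcal C=\psi(0)(\mathbb EY)^2+\int_0^12t\,\psi(t)\,\mathbb E\upsilon_{t^2}^2\,dt .$$
Let $M=\mathbb EM+\int_0^1\phi_s\,dB_s$ satisfy $M\ge\bar\kappa-B_1$. Then $\mathcal A_{\bar\kappa}\le\mathbb E[YM]$, and Cauchy–Schwarz gives

$$\frac{\mathcal A_{\bar\kappa}^2}{\mathcal C}\le\frac{(\mathbb EM)^2}{\psi(0)}+\int_0^1\frac{2t\,\mathbb E\phi_{t^2}^2}{\psi(t)}\,dt .\tag{27}$$

Choose $M=\max(x,\bar\kappa-B_1)$ with $x\ge0$. By the Clark–Ocone formula, $-\phi_s$ is the conditional probability of $\{B_1<\bar\kappa-x\}$ at time $s$. So $\mathbb E\phi_s^2$ is nondecreasing, is at most $\Phi(\bar\kappa-x)$, and has integral $\operatorname{Var}M$.

The right side of (27) is at most the integral of $1/\lambda$ against the measure
$$(\mathbb EM)^2\delta_0+\frac{2t}{1+t}\,\mathbb E\phi_{t^2}^2\,dt .$$
Its density is at most $\Phi(\bar\kappa-x)$. By Chebyshev's association inequality for the law $2t\,dt$, its total mass is at most $(\mathbb EM)^2+(2-2\ln2)\operatorname{Var}M$. Since $1/\lambda$ is positive and nondecreasing, the integral is at most $\mathcal S$ times the larger of these two numbers. Hence, for every real $\bar\kappa$,

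$$\frac1{\alpha_*(\bar\kappa)}\le\max\Big\{\Phi(\bar\kappa-x),\ (\mathbb EM)^2+(2-2\ln2)\operatorname{Var}M\Big\}.\tag{28}$$

Let $\bar\kappa\ge0$. At $x=0$ the second entry is strictly below $\mathbb EM^2=1/\alpha_G$, and by (1) the first is at most $1/\alpha_G$. A small $x>0$ makes both inequalities strict, so $\alpha_*>\alpha_G$.

At $\bar\kappa=0$ and $x=0.2$, one finds $\mathbb EM<0.5069$, $\operatorname{Var}M<0.2652$ and $\Phi(-0.2)<0.4208$. Both entries are then below $0.4208$, so $\alpha_*(0)>2.37$. At $\bar\kappa=-2$ and $x=0$, Eqs. (1) and (28) give $\alpha_*(-2)\ge1/\Phi(-2)>36$, as used in Lemma 7.

### The factor four is recovered in the limit of large margins.

Taking $M=\bar\kappa-B_1$ in (27), and using $\psi(0)\ge2/\mathcal S$ and $\psi(t)\ge2t\lambda(t)$, gives
$$\alpha_*(\bar\kappa)\ge\frac2{\bar\kappa^2+2}.$$
Since $\alpha_G(\bar\kappa)\sim\bar\kappa^{-2}$ and $\alpha_*<2\alpha_G$, the ratio $\alpha_*/\alpha_G$ tends to $2$.

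Finally, $\alpha_*^{-1/2}$ is the supremum of the affine functions $\bar\kappa\mapsto\mathcal A_{\bar\kappa}/\sqrt{\mathcal S\mathcal C}$. It is finite and positive by the bounds above. It is convex, and so it is continuous. This completes the proof of Theorem 2. ∎

### The pattern capacity decreases exactly as $1/(n-1)$.

Within the scope of Theorem 1, the ratio of the two pattern capacities is
$$\frac{\mathcal P^{\mathrm{cov}}}{\mathcal P^{\mathrm{class}}}\to\frac2{n-1}\,\frac{\alpha_*(\bar\kappa)}{\alpha_G(\bar\kappa)}\in\Big(\frac2{n-1},\ \frac4{n-1}\Big).$$
The covariance perceptron therefore stores more patterns for $n=2$ and $n=3$ at every margin, and for $n=4$ at large margins. At $n=5$, where replica symmetry predicts a tie, it stores strictly fewer.

The information capacity of [5] is the pattern capacity times a fixed number of bits per pattern. It is corrected by the same factor $\alpha_*/(2\alpha_G)$, so its advantage of order $m/(n-1)$ over the classical perceptron remains.

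## 5 Discussion

We have shown that the covariance perceptron has a sharp capacity and that the replica-symmetric value is an overestimate at every margin. Part of the gap between theory and numerics in [5] is therefore intrinsic: for large $m$, no optimizer can reach the predicted curve. Our bounds agree with the numerical findings of that work. The prediction is accurate at large margins, and the best solver failed near $3$ labels per synapse, inside the interval $(2.37,\,3.383)$ that contains $\alpha_*(0)$.

The calculation in [5] selects a saddle point at which the weight vectors of different outputs are orthogonal and statistically equivalent. Proposition 5 and Lemma 7 justify this choice for weak cross-covariances. They also explain why the number of labels per synapse is independent of $n$.

Some cases remain open. For $n\ge3$ with $\bar\kappa<2$, and at exactly zero margin, we have not excluded that localized weights store more patterns. Condition (4) is likewise used only for the upper bound. We have kept $n$ fixed, so networks with $n$ comparable to $m$ are not covered. We have also not determined the optimal measure in (6), or how closely an efficient learning rule can approach the capacity.

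## 6 Appendix

### 6.1 Replacement by Gaussian patterns

We prove Lemma 1 by the interpolation of [23]. The separation of localized from delocalized coordinates is also used for spherical spin glasses in [24].

Replace the function $(\cdot)_+$ by a smooth $\epsilon$-approximation with three bounded derivatives. Replace $T$ by an $\epsilon$-net of size at most $(C/\epsilon)^{nm+N}$. Replace the minimum by $-\Psi/\beta$, where $\Psi=\ln\sum e^{-\beta L}$. These steps change the mean by at most $Cm(\epsilon+\beta^{-1}\ln(C/\epsilon))$.

Let $W^k$ denote column $k$. The derivatives of $\Psi$ with respect to the entry $\xi^r_{kl}$ satisfy
$$|\partial^j\Psi|\le C_{\epsilon,\beta}\,\langle|W^k|^j|W^l|^j\rangle,\qquad j=2,3 .$$
Changing this entry by $y$ changes the Gibbs weights by a factor of at most $e^{C_{\epsilon,\beta}|y|}$.

Interpolate the entries outside $J\times J$ as $\sqrt t\,\xi+\sqrt{1-t}\,\tilde\xi$, where $\tilde\xi$ is the Gaussian replacement. Differentiate $\mathbb E\Psi$ in $t$ and expand in each entry. Off the diagonal, the first two moments match, so only third derivatives remain. By the bound on the Gibbs weights, these can all be evaluated in the interpolated system at the cost of a constant factor. Diagonal entries contribute second derivatives. Thus
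$$\Big|\frac d{dt}\mathbb E\Psi\Big|\le C_{\epsilon,\beta}\;p\;\mathbb E\Big\langle\sum_{(k,l)\notin J\times J}|W^k|^3|W^l|^3+\sum_{k\notin J}|W^k|^4\Big\rangle\le C_{\epsilon,\beta}\,m\,\delta ,$$
because $\sum_k|W^k|^2=n$. Let $\delta\to0$, then $\beta\to\infty$, then $\epsilon\to0$.

For the concentration bound, note that $\inf_TL-\inf_T(L-L_r)$ lies between $0$ and $1+L_r$, where $L_r$ is evaluated at a near-minimizer of $L-L_r$. That point is independent of pattern $r$. So the martingale that reveals the patterns one at a time has differences with bounded moments of every order. Burkholder's inequality bounds the $2j$-th central moment of $\inf_TL$ by $O(m^j)$, and Markov's inequality finishes the proof. ∎

### 6.2 Monotonicity of the recursion

We prove Lemma 2; part (a) extends the order property of [7] to matrices. By uniform approximation we may assume that $U$ is smooth with bounded derivatives.

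In (8), tilt the law of each $z_l$ by $e^{u_l(U_l-U_{l-1})}$, and write $\tilde{\mathbb E}$ for the resulting expectation. Under it, the gradients $\nabla U_l(z_0+\dots+z_l)$ form a bounded martingale. So the matrices $M_l=\tilde{\mathbb E}[\nabla U_l\nabla U_l^{\mathrm T}]$ are positive semidefinite, nondecreasing and bounded. Differentiating (8) twice gives
$$\tilde{\mathbb E}\nabla^2U_l=\tilde{\mathbb E}\nabla^2U_{l+1}+u_{l+1}(M_{l+1}-M_l).$$
The derivative of $V_U$ with respect to the covariance of $z_l$ is $\frac12(\tilde{\mathbb E}\nabla^2U_l+u_lM_l)$. Subtracting consecutive levels, we obtain

$$\frac{\partial V_U}{\partial\Omega_l}=-\tfrac12(u_{l+1}-u_l)M_l,\qquad0\le l\le d .\tag{29}$$

This holds for any nondecreasing sequence of covariances with fixed final value.

At a path $\pi$, define symmetric matrices $A_l$ by
$$\operatorname{tr}(A_lX)=\operatorname{tr}\big(M_l\,[(X\otimes\pi_l+\pi_l\otimes X)\oplus(X\otimes1)]\big)$$
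for symmetric $X$. They too are positive semidefinite, nondecreasing and bounded. With $A_{-1}=0$, the derivative of $V_U$ at any point of the segment from $\pi$ to $\pi'$ is
$$-\frac12\sum_l\operatorname{tr}\Big((A_l-A_{l-1})\int_{u_l}^1(\pi'-\pi)\Big)\le\frac\eta2\operatorname{tr}A_d\le C\eta .$$
This proves the inequality in (a) for step paths. It implies the Lipschitz bound, and both extend to all paths by density.

For (b) we use a truncation. Let $\mathcal U$ be continuous with $-C(1+|y|^2)\le\mathcal U(y)\le C(1+|y|)$, and let $\mathcal U_k$ be its truncation to $[-k,k]$. Evaluate them on a Gaussian process with fixed marginal law, and average over any independent random probability measure. By Jensen's inequality, $\ln\langle e^{\mathcal U}\rangle$ and $\ln\langle e^{\mathcal U_k}\rangle$ are bounded in $L^2$. Also $\mathbb E\langle|e^{\mathcal U}-e^{\mathcal U_k}|\rangle\to0$. Both statements are uniform in the process and the measure. Hence, uniformly,

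$$\mathbb E\big|\ln\langle e^{\mathcal U}\rangle-\ln\langle e^{\mathcal U_k}\rangle\big|\to0\qquad(k\to\infty).\tag{30}$$

Applied to cascades, this shows that $V_{\ln\varphi_\eta}$ is a uniform limit of functionals covered by (a). It is therefore continuous and nonincreasing. The monotonicity of $S$ follows from (11) as $\eta\to0$. ∎

### 6.3 Synchronization of the overlaps

We prove Lemma 3 with the following theorem of Panchenko. Let $(\hat R_{kk'})$ be a limit in law of arrays of matrix overlaps between replicas, with constant diagonal blocks. Suppose that the Ghirlanda–Guerra identities

$$\mathbb E\,\phi\,\theta_i(\hat R_{1,j+1})=\frac1j\,\mathbb E\phi\;\mathbb E\theta_i(\hat R_{12})+\frac1j\sum_{k=2}^j\mathbb E\,\phi\,\theta_i(\hat R_{1k})\tag{31}$$

hold for all $i,j$ and all bounded continuous functions $\phi$ of the overlaps of the first $j$ replicas. Then each off-diagonal block is a deterministic, nondecreasing, Lipschitz function of its trace, with symmetric positive semidefinite values [15, Section 5]. The array of traces is determined by the law of one entry and is a limit of cascade arrays [14, Chapter 2]. So there is a nondecreasing matrix path $\hat\pi$ such that the off-diagonal array is the limit in law of the cascade arrays of step approximations to $\hat\pi$.

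It remains to verify (31). The logarithm in (13) has variance $O(m)$. Indeed, given the patterns and the root marks, its variance is bounded. Its conditional mean is $O(\sqrt m)$-Lipschitz in the Gaussian root marks, and one further pattern changes it by a variable with bounded second moment. The Gaussian and Poisson Poincaré inequalities give the claim.

Fix $i$. The $x_i$-derivative of the first term of (13) is at most $6s^24^{-i}$ in absolute value. The penalty and $s^2\gg\sqrt m$ therefore force $|x^m_i-2|\le3/4$ for large $m$.

Shift $x_i$ by $\pm m^{-1/8}$. The logarithm changes by
$$D_\pm=\ln\langle e^{\pm tH_i}\rangle,\qquad t=2^{-i}m^{1/4}.$$
These variables have variance $O(m)$. Convexity and near-maximality give $0\le\mathbb ED_++\mathbb ED_-=O(\sqrt m)$. With $\bar H=\mathbb ED_+/t$, Jensen's inequality yields
$$t\,\langle|H_i-\bar H|\rangle\le\ln2+|D_+-t\bar H|+|D_-+t\bar H| .$$
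Hence $\mathbb E\langle|H_i-\bar H|\rangle=O(m^{1/4})=o(s)$. It follows that
$$\mathbb E\langle\phi H_i(W^1,\gamma^1)\rangle-\mathbb E\langle\phi\rangle\,\mathbb E\langle H_i\rangle=o(s).$$
Gaussian integration by parts in both terms, followed by division by $s2^{-i}x_i^m$, gives (31) for every subsequential limit.

Write the resulting path as $\hat\pi=\pi\oplus\pi^0$. The scalar path $\pi^0$ is nondecreasing and has the law of $\gamma^1\wedge\gamma^2/d$, which is uniform. So it equals $l/d$ on block $l$. This proves (15).

If the exponent in (16) is truncated, polynomial approximation of the logarithm shows that the left side is a continuous function of the law of the overlap array. By (30), this remains true without truncation. We may therefore evaluate it on the approximating cascades, where independent terms add in the recursion. Each pattern contributes $V_U(\pi)$ in the limit. The linear term has variance $\operatorname{tr}h'_d$ and covariance path $\operatorname{tr}(h'\pi)$, so it contributes $\frac12\operatorname{tr}h'_d-\frac12(h',\pi)$. This proves (16). ∎

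### 6.4 The system without patterns

We prove (18). Define $D_0=\Lambda_0^{-1}$ and $D_l=D_{l-1}+u_l(h_l-h_{l-1})$. A standard Gaussian $n\times m$ matrix can be written $X=\sqrt m\,AW$. Here $A=(XX^{\mathrm T}/m)^{1/2}$ tends to $1$ in probability and is independent of the uniform matrix $W\in\mathcal O_m$. Consider
$$\frac1m\,\mathbb E\ln\sum_\gamma\varpi_\gamma\,\mathbb E_X\exp\Big(\operatorname{tr}(z_\gamma X^{\mathrm T})-\tfrac12\operatorname{tr}\big((D_d-1)XX^{\mathrm T}\big)\Big).$$
Restrict to $A$ close to $1$, apply Jensen's inequality in $A$, and use the Lipschitz dependence on the field $AhA$. This bounds the expression below by
$$\frac1mF_m(0,h,x)+\tfrac12\operatorname{tr}(h_d-D_d+1)-o(1).$$
On the other hand, the expression factorizes over columns and is evaluated by (10). Therefore $\limsup 2F_m(0,h,x)/m\le\Theta$, where
$$\Theta=\operatorname{tr}(D_d-1-h_d)-\ln\det D_d+\sum_{l=1}^d\frac1{u_l}\ln\frac{\det D_l}{\det D_{l-1}}+\operatorname{tr}(h_0\Lambda_0).$$

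Put $I_l=\operatorname{tr}(\Lambda_lD_l)-n-\ln\det(\Lambda_lD_l)$. Then $I_l\ge0$, because $\Lambda_lD_l$ has positive eigenvalues, and $I_0=0$. We have the identities
$$\Lambda_lD_l-\Lambda_{l-1}D_{l-1}=u_l\big[\Lambda_l(h_l-h_{l-1})-(\pi_l-\pi_{l-1})D_{l-1}\big],\qquad \Lambda_l+u_l\pi_l=1-\int_{u_l}^1\pi .$$
Using them and summing by parts gives
$$2S(\pi)-(h,\pi)-\Theta=\sum_{l=1}^d\frac{I_l-I_{l-1}}{u_l}-I_d=\sum_{l=1}^d\Big(\frac1{u_l}-\frac1{u_{l+1}}\Big)I_l\ge0 .$$
This is (18). ∎
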